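\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\begin{document}

\title{EFX Allocations for Three Agents and Nine Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that three agents with monotone cancelable costs, and in particular
with nonnegative additive costs, have an EFX allocation of any set of at most
nine indivisible chores. The previous bound was eight chores; it required
additive costs and relied on SMT solvers. Our proof uses no computation. Its
main step, valid for any number of chores, shows that three distinct chores,
each cheapest for a different agent, can be put back into an EFX allocation of
the other chores as soon as one particular agent is envy-free in it. We also
construct, for every $n\geq6$, an additive instance with $n$ agents and $2n+1$
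chores that has no EFX allocation. So the bound of $2n$ chores of Kobayashi,
Mahara, and Sakamoto, which three agents exceed by at least three, is exact for
six or more agents. Existence for three agents and ten or more chores remains
open.
\end{abstract}

\section{Introduction}

An allocation of indivisible chores is envy-free up to any item (EFX)
\cite{Caragiannis} if every agent, after dropping an arbitrary chore from its
bundle, finds the rest no costlier than any other bundle. We ask how many chores
can always be allocated in this way.

Kobayashi, Mahara, and Sakamoto \cite{KMS} showed that $n$ agents with additive
costs have an EFX allocation of $m$ chores whenever $m\leq2n$. He and Tao
\cite{HeTao} found additive instances without EFX allocations for every
$n\geq4$, and Qin et al.\ \cite{Qin} found one with four agents and ten chores.
For three agents no additive counterexample is known. Zhang \cite{Zhang} used
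SMT solvers to prove existence for three additive agents and seven or eight
chores. That paper leaves the case of nine chores open, asks for an explanation
of the case in which the agents have different cheapest chores, and notes that
$m=2n+1$ and $m=2n+2$ were unsettled for larger $n$.

\subsection{Results}

We use the name of an agent also for its cost function, and we write $S+g$ and
$S-g$ for adding and removing a chore. A cost function $i$ is \emph{monotone} if
$i(S)\leq i(T)$ for $S\subseteq T$, and \emph{cancelable} if
\[
  i(S)\leq i(T)\ \Longrightarrow\ i(S+g)\leq i(T+g)
  \qquad\text{for all } g\notin S\cup T.
\]
Nonnegative additive costs have both properties. So do additive costs capped at
a budget, and costs determined by the worst chore of a bundle.

\begin{theorem}\label{thm:nine}
Three agents with monotone cancelable costs have an EFX allocation of every set
of at most nine chores.
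\end{theorem}

Monotonicity alone would not suffice, even for six chores \cite{CS}. Our second
result shows that the theorem has no analogue for many agents: already one chore
beyond $2n$ is too many.

\begin{theorem}\label{thm:many}
For every $n\geq6$ there is an instance with $n$ agents, $2n+1$ chores and
positive additive costs that has no EFX allocation.
\end{theorem}

Adding a chore of cost zero for all agents preserves nonexistence, since
deleting it from an EFX allocation leaves an EFX allocation. Together with
\cite{KMS}, this gives the exact threshold.

\begin{corollary}
Let $n\geq6$. All instances with $n$ agents, $m$ chores and nonnegative additive
costs have EFX allocations if and only if $m\leq2n$.
\end{corollary}

For $n=4$ and $n=5$ the threshold is $2n$ or $2n+1$
(Proposition~\ref{prop:small}).

\subsection{Approach}

A chore that is cheapest for two of the three agents can be removed and put back
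later. Otherwise we set aside a cheapest chore of each agent and call these
three chores \emph{tokens}. Every agent names the cheaper of the two tokens of
the other agents. No agent names its own token, so at least two tokens are
named. We show that the tokens can be added to any EFX allocation of the
remaining chores in which the agent whose token is not named, if there is one,
is envy-free (Proposition~\ref{prop:insert}).

For nine chores we therefore need an EFX allocation of six chores in which a
prescribed agent is envy-free. We obtain it by setting aside two more chores.
Four chores are then left, and they can be split into one pair and two single
chores.

The instance for Theorem~\ref{thm:many} has two groups of agents. Its costs
first force an EFX allocation to consist of $n-1$ pairs and one triple, and then
exclude all allocations of this shape.

\subsection{Related Work}

\paragraph{Three agents.}
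For any number of additive chores, EFX allocations exist if two agents order the
chores in the same way or if the costs are personalized bi-valued \cite{KMS},
and if the cost matrix has rank at most two \cite{ZhangRank}. Reserving cheapest
chores and adding them last is an idea from \cite{KMS}.
Lemma~\ref{lem:shared} below is the three-agent case of their insertion lemma,
which is also used in \cite{Zhang,ZhangRank}. It rests on the top-trading cycles
of \cite{BSV}, and we prove it again because we need a slightly stronger
conclusion and cancelable costs. The closest precursor of
Proposition~\ref{prop:insert} is in \cite{ZhangRank}, where a cheapest chore of
each agent is set aside and then tried in all bundles. That argument needs a
condition relating the three cost functions. Ours needs an envy-free agent
instead. Cancelable functions were introduced for goods in \cite{Berger}; for
chores, EFX allocations exist when costs are cancelable with binary marginals
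\cite{TWYZ}.

\paragraph{Counterexamples.}
Both of our constructions use the two-group pattern of He and Tao \cite{HeTao}.
The instance for Theorem~\ref{thm:many} is a perturbation of their bi-valued
instance with $2n+1$ chores, which has EFX allocations but no Pareto-optimal
one. The perturbation destroys all of its EFX allocations.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the definitions and two reductions.
Section~\ref{sec:insert} shows how to reinsert the tokens.
Sections~\ref{sec:nine} and~\ref{sec:many} prove Theorems~\ref{thm:nine}
and~\ref{thm:many}, and Section~\ref{sec:discussion} lists the remaining cases.

\section{Preliminaries}\label{sec:prelim}

Let $M$ be the set of chores. Until the end of Section~\ref{sec:nine} there are
three agents, and all costs are monotone and cancelable. A \emph{partition} has
one bundle per agent, and bundles may be empty. An \emph{allocation} is a
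partition together with a bijection between agents and bundles.

\begin{definition}
In a partition, agent $i$ \emph{accepts} a bundle $X$ if $i(X-g)\leq i(Y)$ for
all $g\in X$ and all bundles $Y$. It \emph{favors} $X$ if $i(X)\leq i(Y)$ for
all bundles $Y$. An allocation is \emph{EFX} if every agent accepts its own
bundle. An agent is \emph{envy-free} if it favors its own bundle.
\end{definition}

By monotonicity, an agent accepts every bundle that it favors and every bundle
with at most one chore. Accepting and favoring a bundle are both preserved when
chores are added to the other bundles.

We write $i(g)$ for $i(\{g\})$. For $g,h\notin S\cup T$,
\begin{equation}\label{eq:add}
  i(S)\leq i(T)\ \text{ and }\ i(g)\leq i(h)
  \quad\Longrightarrow\quad i(S+g)\leq i(T+h).
\end{equation}
Indeed, cancelability gives $i(S+g)\leq i(T+g)$, and adding the chores of $T$
one by one to $\{g\}$ and $\{h\}$ gives $i(T+g)\leq i(T+h)$.

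A chore $e$ is \emph{cheapest} for $i$ if $i(e)\leq i(g)$ for all $g\in M$. In
that case \eqref{eq:add} yields
\begin{equation}\label{eq:cheap}
  i(X-g)\leq i(X-e)\qquad\text{whenever } e,g\in X.
\end{equation}
A chore $e$ is \emph{free} for $i$ if $i(S+e)=i(S)$ for all $S$. The next lemma
lets us treat a cheapest chore as free.

\begin{lemma}[Free chores]\label{lem:free}
Let $e$ be cheapest for $i$, and put $i'(S)=i(S-e)$. Then $i'$ is monotone and
cancelable, $e$ is free for $i'$, and a bundle that is accepted under $i'$ is
accepted under $i$.
\end{lemma}

\begin{proof}
The first three properties are immediate. Let $X$ be accepted under $i'$, let
$g\in X$, and let $Y$ be any bundle. If $e\notin X$, then
$i(X-g)=i'(X-g)\leq i'(Y)\leq i(Y)$. If $e\in X$, then \eqref{eq:cheap} gives
$i(X-g)\leq i'(X-e)\leq i'(Y)\leq i(Y)$. \qed
\end{proof}

\begin{lemma}[Shared cheapest chore; cf.\ {\cite[Lemma~4.2]{KMS}}]
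\label{lem:shared}
Let the agents be $a,b,c$, and let $e$ be cheapest for both $b$ and $c$. If
$M-e$ has an EFX allocation, then so does $M$. If $a$ is envy-free in the
former, then $a$ can be made envy-free in the latter.
\end{lemma}

\begin{proof}
Let $a,b,c$ hold $A,B,C$. By \eqref{eq:cheap}, if $b$ or $c$ favors a bundle
$Y$, then it accepts $Y+e$. So if $b$ favors $B$ or $c$ favors $C$, we add $e$
to that bundle. If $b$ favors $C$ and $c$ favors $B$, they first swap. In these
cases $a$ keeps $A$, and no other bundle becomes cheaper.

Otherwise we may assume by symmetry that $b$ favors $A$ and that $c$ favors $A$
or $B$. Consider the partition $(A+e,B,C)$, and let $a$ take a bundle that it
favors there. If this is $A+e$, the others keep their bundles. If it is $B$,
then $b$ takes $A+e$. If it is $C$, then either $c$ favored $A$ and takes $A+e$,
or $c$ favored $B$ and takes $B$ while $b$ takes $A+e$. \qed
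\end{proof}

\section{Reinserting Three Cheapest Chores}\label{sec:insert}

In this section the agents are $a,b,c$, and $M$ consists of a set $R$ of any
size and three further chores $e_a,e_b,e_c$, the \emph{tokens}. We assume that
$e_j$ is free for agent $j$. The other two tokens are \emph{foreign} to $j$. For
each agent $j$ we fix an agent $\sigma(j)\neq j$ such that $e_{\sigma(j)}$ is
the cheaper foreign token for $j$, with ties broken arbitrarily. Superscripts
indicate added tokens, so that $Y^{ac}=Y+e_a+e_c$.

We start from an EFX allocation of $R$ and only add tokens and reassign bundles.
Let $F$ be a bundle that $j$ favors in the initial partition, and put
\[
  \lambda_j=j(F+e_{\sigma(j)}).
\]
This number does not depend on the choice of $F$. By \eqref{eq:add}, every
bundle that receives a token foreign to $j$ costs $j$ at least $\lambda_j$. This
gives three rules for checking the new allocation.
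\begin{description}
\item[(R1)] An agent accepts its initial bundle if no token is added to it.
\item[(R2)] If $j$ initially favors $Y$, then it favors $Y$ and $Y^j$, whatever
is added to the other bundles.
\item[(R3)] Suppose that each bundle not held by $j$ has received a token
foreign to $j$ or initially cost $j$ at least $\lambda_j$. Then $j$ is envy-free
if it holds $F+e_{\sigma(j)}+e_j$, or if it holds $Y^j$ with
$j(Y)\leq\lambda_j$.
\end{description}

\subsection{Two Envy-Free Agents}

\begin{lemma}\label{lem:two}
Let $\{i,j,k\}=\{a,b,c\}$ and $\sigma(j)=i$. If $R$ has an EFX allocation in
which $j$ and $k$ are envy-free, then so does $M$.
\end{lemma}

\begin{proof}
Let $i,j,k$ hold $I,J,K$; in this proof, allocations are listed in that order.
If $j(I)\geq\lambda_j$, take $(I,J^{ij},K^k)$, which works by (R1), (R3) and
(R2). So let $j(I)<\lambda_j$. Then (R3) applies to $j$ with either of $I^j$ and
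$J^j$, provided the other two bundles receive $e_i$ and $e_k$.

If $i$ favors $I$, take $(I^i,J^j,K^k)$. If $i$ favors $J$, take
$(J^i,I^j,K^k)$. Suppose that $i$ favors $K$. Let $Y$ be the cheaper of $I$ and
$J$ for $k$, and let $Y'$ be the other one. If $k(Y)\leq k(K^i)$, take
$(K^i,Y'+e_j,Y^k)$. Otherwise take $(I,J^j,K^{ik})$. In both cases $k$ is
envy-free by the assumed inequality. \qed
\end{proof}

\subsection{One Envy-Free Agent}

The map $\sigma$ has no fixed point, so its image contains at least two agents.
The agents can therefore always be named so that the first hypothesis below
holds.

\begin{proposition}\label{prop:insert}
Suppose that $b$ and $c$ lie in the image of $\sigma$. If $R$ has an EFX
allocation in which $a$ is envy-free, then $M$ has an EFX allocation.
\end{proposition}

\begin{proof}
Let $(A,B,C)$ be the given allocation; allocations are now listed in the order
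$a,b,c$. If $b$ favors $B$, apply Lemma~\ref{lem:two} with $i=c$, and if $c$
favors $C$, apply it with $i=b$. If $b$ favors $C$ and $c$ favors $B$, swap
these bundles and apply it. By symmetry we are left with the situation in which
$a$ and $b$ favor $A$, and $c$ favors $A$ or $B$.

For an agent $j$ that favors $A$, let $V_j$ be the cheaper of $B$ and $C$ for
$j$, with ties broken arbitrarily. A token, or a set $T$ of tokens,
\emph{pushes} $j$ if $j(A\cup T)>j(V_j)$. This gives two more rules.
\begin{description}
\item[(R4)] If $T$ does not push $j$, then $j$ favors $(A\cup T)+e_j$.
\item[(R5)] If $T$ pushes $j$ and $A$ receives $T$, then $j$ favors $V_j$ and
$V_j+e_j$.
\end{description}
By \eqref{eq:add}, if a token pushes $j$, then so does every token that costs
$j$ at least as much. Each allocation below is EFX by (R1)--(R5), unless another
reason is given.

If $\{e_b,e_c\}$ does not push $a$, take $(A^{abc},B,C)$. From now on, assume
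that it does.

\medskip\noindent\emph{Case 1: $c$ favors $B$.}
Then $c$ accepts either of $B$ and $C$ if no token is added to it. If $e_c$ does
not push $b$, give $A^{bc}$ to $b$, give $V_a+e_a$ to $a$, and give the last
bundle to $c$. If $e_c$ pushes $b$ but not $a$, give $A^{ac}$ to $a$, give
$V_b+e_b$ to $b$, and give the last bundle to $c$. So let $e_c$ push both $a$
and $b$.

If $a(C)\leq\lambda_a$, take $(C^a,A^b,B^c)$. If $b(C)\leq\lambda_b$, take
$(A^a,C^b,B^c)$. So we may assume that
\begin{equation}\label{eq:far}
  a(C)>\lambda_a\quad\text{and}\quad b(C)>\lambda_b.
\end{equation}
Write $\{a,b\}=\{j,k\}$ with $\sigma(j)=c$. Since $e_c$ pushes $j$, we have
$j(V_j)<j(A^c)=\lambda_j$. By \eqref{eq:far}, this means $V_j=B$ and
$j(B)<\lambda_j$. If also $V_k=B$, give $A^{cj}$ to $j$, $B^k$ to $k$, and $C$
to $c$. So let $V_k=C$. The argument just used for $j$ shows that
$\sigma(k)\neq c$, and hence $\sigma(k)=j$.
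\begin{itemize}
\item Suppose that $j=b$, so $\sigma(a)=b$ and $\sigma(b)=c$. Take
$(A^{ab},B^c,C)$. Agent $a$ is envy-free by (R3) and \eqref{eq:far}, and $c$ is
covered by (R1). For $b$, the other two bundles cost at least $\lambda_b$.
Removing $e_c$ from $B^c$ leaves cost $b(B)<\lambda_b$. For $g\in B$ we have
$b(B-g)\leq b(A)$, because the initial allocation is EFX, and so
$b(B^c-g)\leq b(A^c)=\lambda_b$. Thus $b$ accepts $B^c$.
\item Suppose that $j=a$, so $\sigma(a)=c$ and $\sigma(b)=a$. As $b$ lies in the
image of $\sigma$, we have $\sigma(c)=b$. If $c(C)\leq\lambda_c$, take
$(B^a,A^b,C^c)$. Otherwise take $(A^{ac},C,B^{bc})$, where (R3) applies to $a$
and $c$, and (R5) applies to $b$.
\end{itemize}

\noindent\emph{Case 2: $c$ favors $A$.}
The situation is symmetric in $b$ and $c$, so let $V_a=B$. If $e_c$ does not
push $b$, take $(B^a,A^{bc},C)$. So let $e_c$ push $b$.

Suppose first that $V_b=B$. If $e_c$ does not push $a$, take $(A^{ac},B^b,C)$.
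Otherwise write $\{a,b\}=\{j,k\}$ with $\sigma(j)=c$, and give $B^k$ to $k$. If
$j(C)\leq\lambda_j$, give $C^j$ to $j$ and $A^c$ to $c$. If $j(C)>\lambda_j$,
give $A^{cj}$ to $j$ and $C$ to $c$.

Suppose now that $V_b=C$. If $e_c$ pushes $a$, take $(B^a,C^b,A^c)$. If $e_b$
does not push $c$, take $(B^a,C,A^{bc})$. So assume that $e_c$ does not push $a$
and that $e_b$ pushes $c$.
\begin{itemize}
\item Let $V_c=C$. If $e_b$ pushes $a$, take $(B^a,A^b,C^c)$. Otherwise take
$(A^{ab},B,C^c)$.
\item Let $V_c=B$. If $e_a$ pushes $c$, take $(A^{ac},C^b,B)$. Otherwise
$c(e_a)<c(e_b)$, so $\sigma(c)=a$. As $b$ and $c$ lie in the image of $\sigma$,
it follows that $\sigma(a)=b$ and $\sigma(b)=c$. From $a(e_b)\leq a(e_c)$ we see
that $e_b$ does not push $a$, and from $b(e_c)\leq b(e_a)$ that $e_a$ pushes
$b$. Take $(A^{ab},C,B^c)$. \qed
\end{itemize}
\end{proof}

\section{Nine Chores}\label{sec:nine}

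\subsection{A Prescribed Envy-Free Agent}

\begin{proposition}\label{prop:six}
Let $a$ be any of three agents with monotone cancelable costs. Every set of at
most six chores has an EFX allocation in which $a$ is envy-free.
\end{proposition}

\begin{proof}
Call such an allocation \emph{good}. We use the following observation three
times.
\begin{itemize}
\item[$(*)$] If $b$ and $c$ each accept at least two bundles of a partition, and
every bundle is accepted by $b$ or $c$, then there is a good allocation.
\end{itemize}
Indeed, let $a$ take a bundle that it favors. Each of $b$ and $c$ accepts one of
the other two bundles, and each of these is accepted by $b$ or $c$, so they can
be matched to $b$ and $c$.

We argue by induction on the number of chores. With at most three chores, use
bundles of size at most one. If some chore is cheapest for both $b$ and $c$,
apply Lemma~\ref{lem:shared}. Otherwise let $e_b\neq e_c$ be cheapest for $b$
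and $c$, respectively. By symmetry let $a(e_b)\leq a(e_c)$. By
Lemma~\ref{lem:free} we may assume that $e_b$ is free for $b$ and $e_c$ is free
for $c$; the costs of $a$ are not changed.

At most four other chores remain. If there are four, put the two that are
cheapest for $b$ into one bundle and let the other two be singletons. If there
are fewer, use bundles of size at most one. In this partition $b$ accepts all
three bundles, and two bundles have at most one chore.

If $a$ and $c$ favor two different bundles, give the third to $b$. Introduce a
dummy chore $e_a$ that is free for everyone, apply Lemma~\ref{lem:two} with
$(i,j,k)=(b,a,c)$, and delete the dummy. The result is good.

So let $a$ and $c$ favor the same bundle $X$, and call the other bundles $U$ and
$V$, with $c(V)\leq c(U)$. If $c(X^b)\leq c(V)$, consider the partition
$(X^{bc},U,V)$. Agent $c$ favors $X^{bc}$ and accepts one of $U,V$, since one of
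them has at most one chore. Agent $b$ accepts $U$ and $V$, so $(*)$ applies.
Hence we may assume that
\begin{equation}\label{eq:pushed}
  c(V)<c(X^b).
\end{equation}

By \eqref{eq:add}, each of $X^c$, $V^b$ and $V^c$ costs $a$ at least $a(X^b)$.
If $a(X^b)\leq a(U)$, then $(X^b,U,V^c)$ is good; the bundles are listed in the
order $a,b,c$, and $c$ is envy-free by \eqref{eq:pushed}. So let $a(U)<a(X^b)$.
If $b$ favors $X$, then $(U,X^b,V^c)$ is good. If $b$ favors $V$, then
$(U,V^b,X^c)$ is good. It remains to treat the case in which $b$ favors $U$.

If $c$ accepts $V$, then $(*)$ applies to the partition $(X^c,U^b,V)$: agent $c$
accepts $X^c$ and $V$, and agent $b$ accepts $U^b$ and $V$. Otherwise
$V=\{v,v'\}$ with $c(v')>c(X)$, and $U$ is a singleton. Consider the partition
\[
  \bigl(X+v+e_c,\ \{v',e_b\},\ U\bigr).
\]
Cancelability and \eqref{eq:pushed} give
\[
  c(X+v)\leq c(V)\leq c(U)
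  \quad\text{and}\quad
  c(V)<c(X^b)\leq c(\{v',e_b\}),
\]
so $c$ favors the first bundle. Since $b$ accepted $V$, we have $b(v')\leq b(X)$
and $b(v')\leq b(U)$, so $b$ favors the second bundle. Both agents accept $U$,
and $(*)$ applies. \qed
\end{proof}

\subsection{Putting the Steps Together}

\begin{proof}[of Theorem~\ref{thm:nine}]
We use induction on $m\leq9$; the case $m\leq3$ is trivial. If two agents share
a cheapest chore, apply Lemma~\ref{lem:shared} and the induction hypothesis.
Otherwise choose a cheapest chore $e_j$ for each agent $j$. These chores are
distinct, and by Lemma~\ref{lem:free} we may assume that $e_j$ is free for $j$.
Define $\sigma$ as in Section~\ref{sec:insert}, and name the agents so that $b$
and $c$ lie in its image. The set $R$ of the other chores has at most six
elements. By Proposition~\ref{prop:six} it has an EFX allocation in which $a$ is
envy-free, and Proposition~\ref{prop:insert} then gives an EFX allocation of
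$M$. \qed
\end{proof}

\section{More Than Three Agents}\label{sec:many}

Costs are additive in this section. The \emph{residual} of an agent is the
largest cost of its bundle after one chore is removed, and zero if the bundle is
empty. In an EFX allocation, the residual of an agent is at most its cost for
any bundle.

\subsection{The Instance with $2n+1$ Chores}

Let $n\geq6$ and $H=10n$. Split the agents into groups $N_1$ and $N_2$ of sizes
$r_1,r_2\geq3$. There are $n-1$ \emph{common} chores and, for $p=1,2$, a set
$T_p=\{t_{p,1},\dots,t_{p,r_p+1}\}$. This makes $2n+1$ chores. The last three
chores of $T_p$ are its \emph{units}. Throughout, $\{p,q\}=\{1,2\}$. An agent of
$N_p$ has cost
\begin{itemize}
\item $H$ for each common chore,
\item $1$ for each unit of $T_p$ and $10$ for each other chore of $T_p$,
\item $H+3k$ for $t_{q,k}$.
\end{itemize}
Table~\ref{tab:six} shows the smallest case.

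\begin{table}[t]
\centering
\caption{Six agents and thirteen chores without an EFX allocation.}
\label{tab:six}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lccccccccc@{}}
\toprule
 & five common & $t_{1,1}$ & $t_{1,2}$ & $t_{1,3}$ & $t_{1,4}$
 & $t_{2,1}$ & $t_{2,2}$ & $t_{2,3}$ & $t_{2,4}$\\
\midrule
three agents of $N_1$ & 60 each & 10 & 1 & 1 & 1 & 63 & 66 & 69 & 72\\
three agents of $N_2$ & 60 each & 63 & 66 & 69 & 72 & 10 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

The chores outside $T_p$ are \emph{large} for $N_p$. For this group, a set
without large chores costs less than $H$, and a set with one large chore costs
less than $2H$. Call a bundle \emph{$p$-pure} if it is a subset of $T_p$. An
agent who holds a large chore and another chore has residual at least $H$, so in
an EFX allocation:
\begin{itemize}
\item[(P)] If some bundle is $p$-pure, then every agent of $N_p$ holds a
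$p$-pure bundle or a single chore.
\end{itemize}

\begin{lemma}\label{lem:shape}
In an EFX allocation of this instance, every bundle has at least two chores.
\end{lemma}

\begin{proof}
All costs are positive, so an empty bundle would force all bundles to have at
most one chore. This is impossible.

Suppose that a common chore forms a bundle by itself. Then all residuals are at
most $H$, so a bundle of three or more chores held in $N_p$ is $p$-pure. If
$N_p$ holds such a bundle, then by (P) it holds at most $|T_p|+r_p-1=2r_p$
chores. If it holds none, it also holds at most $2r_p$ chores. So at most $2n$
chores are allocated, a contradiction.

Suppose next that a chore of $T_p$ forms a bundle by itself. By (P) and the
previous paragraph, all common chores are held by $N_q$, in bundles of at least
two chores. Hence no bundle is $q$-pure, again by (P). It follows that all $r_p$
bundles of $N_p$ are nonempty subsets of $T_p$, and that $N_q$ holds all of
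$T_q$. At least $r_p-1$ of the $r_p+1$ chores of $T_p$ are then singletons, among
them one of $t_{p,1},t_{p,2},t_{p,3}$. So the residuals in $N_q$ are at most
$H+9$.

Let $\ell$ bundles meet $T_q$. Each contains a chore that is large for $N_q$,
and only one, since its residual is less than $2H$. None contains a chore of cost
$10$ together with another chore of $T_q$, since its residual would be at least
$H+10$. Thus $\ell\geq(r_q-2)+1$. Every other bundle of $N_q$ contains at most
two common chores. Therefore
\[
  n-1\leq\ell+2(r_q-\ell)\leq r_q+1,
\]
which contradicts $r_p\geq3$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:many}]
Suppose that there is an EFX allocation. By Lemma~\ref{lem:shape} it consists of
$n-1$ pairs and one triple. No bundle is $p$-pure, because by (P) the group
$N_p$ would otherwise hold at least $2r_p>|T_p|$ chores of $T_p$.

Only $n+r_q<2n$ chores are large for $N_p$, so some bundle costs $N_p$ less than
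$2H$. Hence all residuals are less than $2H$. Name the groups so that the triple
is held in $N_1$. It then consists of two chores of $T_1$ and one chore outside
$T_1$.

A \emph{$p$-bundle} is a bundle consisting of one chore of $T_q$ and one or two
units of $T_p$. If it contains $t_{q,k}$, it costs $N_p$ at most $H+3k+2$. An
agent of $N_p$ who holds $t_{q,k'}$ has residual at least $H+3k'$. Consequently:
\begin{itemize}
\item[(Q)] If an agent of $N_p$ holds $t_{q,k'}$ and a $p$-bundle contains
$t_{q,k}$, then $k'\leq k$. In particular, $N_p$ holds at most one $p$-bundle.
\end{itemize}

Call $N_p$ \emph{active} if it holds a chore of $T_q$. Some bundle contains no
common chore. It is not pure, so it meets both $T_1$ and $T_2$, and some group
is active.

Let $N_p$ be active. One of its agents has residual at least $H+3$, so no bundle
consists of a common chore and one or two units of $T_p$. Thus every unit of
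$T_p$ outside the triple lies in a $p$-bundle, and if the triple contains two
units of $T_p$, it is itself a $p$-bundle. So there are at least two
$p$-bundles. By (Q), one of them is held by $N_q$. Hence $N_q$ holds a unit of
$T_p$ and is active as well. We conclude that both groups are active, and that
$N_2$ holds a unit of $T_1$.

The triple contains at most one chore of $T_2$, so at least two pairs are
$2$-bundles. The units of $T_1$ have the highest indices, and $N_2$ holds one of
them. By (Q), each of these pairs therefore consists of a unit of $T_2$ and a
unit of $T_1$. Such a pair is both a $1$-bundle and a $2$-bundle, so by (Q) each
group holds at most one. There are thus exactly two such pairs, and the third
unit $t_{2,k}$ of $T_2$ lies in the triple.

At most one unit of $T_1$ is left for the triple, so one of its two chores from
$T_1$ costs $10$ for $N_1$. Its holder has residual at least $H+3k+10$. But each
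of the two pairs costs $N_1$ at most $H+3(k+2)+1=H+3k+7$. This contradicts EFX.
\qed
\end{proof}

\subsection{Four and Five Agents}

For $n=4$ the following statement is due to Qin et al.\ \cite{Qin}. A variant of
the construction in \cite{HeTao} covers both values of $n$.

\begin{proposition}\label{prop:small}
For $n\in\{4,5\}$ there is an additive instance with $n$ agents and $2n+2$
chores that has no EFX allocation.
\end{proposition}

\begin{proof}
Take groups of sizes $r_1=2$ and $r_2=n-2$. There are $n$ heavy chores: one costs
everyone $95$, and the others cost everyone $100$. For $p=1,2$ there is a set
$T_p$ of $r_p+1$ light chores, each of cost $1$ for $N_p$ and $10$ for $N_q$.
The light chores together cost every agent at most $43$, so in an EFX allocation
every bundle has exactly one heavy chore. Let $Z$ be the bundle with the chore
of cost $95$.

Suppose that $Z$ misses $T_q$. Then $Z$ costs $N_p$ at most $99$, so the agents
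of $N_p$ who do not hold $Z$ have no light chores. There is at least one such
agent, and its bundle costs everyone $100$. Hence every bundle other than $Z$
has at most one light chore. The $r_q+1$ chores of $T_q$ are then held by at
most $r_q$ agents, at most one each, which is impossible.

So $Z$ meets both $T_1$ and $T_2$. If it is held in $N_p$, its holder has
residual at least $105$. A bundle that misses $T_q$ costs this agent at most
$104$, so all $n$ bundles meet $T_q$. But $|T_q|=r_q+1<n$. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{The next case.}
We have not settled three agents with ten or more chores. The bound of nine
enters only through Proposition~\ref{prop:six}: extending that proposition to
$k$ chores would extend Theorem~\ref{thm:nine} to $k+3$ chores.

Proposition~\ref{prop:insert} also restricts a three-agent counterexample with
the fewest chores, if one exists. By Lemma~\ref{lem:shared} its three tokens are
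distinct. The remaining set $R$ has an EFX allocation, and after trading bundles
along a cycle of favored bundles some agent is envy-free in it. So $\sigma$
cannot be onto. There is therefore an agent $a$ whose token is a costliest token
for both other agents, and $a$ is not envy-free in any EFX allocation of $R$.

\paragraph{Which sizes remain open.}
For additive costs and $n\geq4$, the theorem of \cite{KMS},
Theorem~\ref{thm:many} and Proposition~\ref{prop:small} decide every pair
$(n,m)$ except $(4,9)$ and $(5,11)$. Together with Theorem~\ref{thm:nine} and
cut-and-choose for two agents, this shows that an additive instance with fewer
than ten chores and no EFX allocation would have exactly four agents and nine
chores.

\end{document}
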